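# A SHORT DERIVATION OF THE PERMUTED REGENERATIVE ESTIMATOR FOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Calvin and Nakayama's formula for the permuted estimator of the second moment of a cycle reward in an irreducible finite Markov chain. Joining the ends of the sample path turns the permutation into a uniform circular order. Every cross-term coefficient in the formula is then the probability that a given object comes first in a random list. We also prove the accompanying theorem that averaging an integrable estimator over permutations preserves its mean and does not increase its variance, including the condition for strict improvement when the variance is finite.

## 1 INTRODUCTION

A regenerative simulation of a Markov chain splits the output into cycles at the visits to a state $v$. Calvin and Nakayama (1997) improve the resulting estimators by averaging over all orders of the cycles of a second state $w$. They state a general variance inequality, and they give an explicit formula that makes the average computable for second moments. The formula, and the invariance in distribution on which the inequality rests, are proved in a longer work (Calvin and Nakayama 1998), which also covers general regenerative processes.

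That derivation separates the terms of a squared cycle reward by type and evaluates their conditional expectations in turn, using an auxiliary lemma on balls of two colors arranged in a line. (This description is from memory; we did not have that text at hand.) Calvin and Nakayama (2002) identify the estimator with a type of $U$-statistic obtained by resampling trajectories. Bouzebda and Trevezas (2026, Theorem 3.1) obtain a general identity for cycle covariances given the transition counts, and they recover a correction due to Calvin and Nakayama. Their proof uses a path-exchanging involution, deletion of loops, and the first-step equations of a fitted chain. It gives the coefficients as ratios of path counts, which must then be evaluated.

In this paper we obtain the formula from a single probability: a given one of $n$ randomly ordered objects comes first with probability $1/n$. Placing the path on a circle removes the special role of its two ends. Describing each $w$-cycle by its first and last segments then gives all cross terms the same form. No counting lemma, resampling representation, or linear system is needed.

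This calculation is our contribution. Closing a Markov path into a circuit is an old device in path enumeration; see Dawson and Good (1957). Our proof of the general inequality uses only known ideas. It combines the fact that a path's probability depends only on its transition counts (Whittle 1955; Diaconis and Freedman 1980) with conditioning as in Blackwell (1947). For minimum-variance results in this setting, see Calvin, Glynn, and Nakayama (1999).

Section 2 defines the estimators and proves both theorems, without relying on any of these works. Section 3 treats the regenerative variance, and Section 4 works through a small example.

## 2 THE PERMUTED ESTIMATORS

Let $(X_n:n\ge0)$ be an irreducible Markov chain on a finite set $S$, with transition probabilities $p(x,y)$. Aperiodicity is not needed. Fix distinct states $v,w$ and an integer $m\ge1$. Start at $X_0=v$, let $t$ be the time of the $m$th return to $v$, and put $\vec X=(X_0,\dots,X_t)$.

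A *$v$-cycle* runs from a visit to $v$ up to, but not including, the next visit; *$w$-cycles* are defined likewise. Let $M$ be the number of visits to $w$ in $\vec X$. If $M\ge3$, write

$$
\vec X=(\vec X_1,C(1),\dots,C(M-1),\vec X_2),
$$

where $\vec X_1$ precedes the first $w$, the $C(i)$ are the $w$-cycles, and $\vec X_2$ starts at the last $w$. Given $\vec X$, draw a uniform permutation $\zeta$ of $1,\dots,M-1$ and set

$$
\vec X'=(\vec X_1,C(\zeta(1)),\dots,C(\zeta(M-1)),\vec X_2).
$$

If $M<3$, set $\vec X'=\vec X$. For a real function $h$ of the path, the standard and permuted estimators of a performance measure $\alpha$ are

$$
\hat\alpha=h(\vec X),\qquad \tilde\alpha=E[h(\vec X')\mid\vec X].
$$

**Theorem 1** *Suppose $E|\hat\alpha|<\infty$. Then $E[\tilde\alpha]=E[\hat\alpha]$ and*

$$
\operatorname{Var}[\tilde\alpha]\le\operatorname{Var}[\hat\alpha],\tag{1}
$$

*and the mean squared error of $\tilde\alpha$ is at most that of $\hat\alpha$. If the left side of (1) is finite, equality holds if and only if $P\{h(\vec X')=h(\vec X)\}=1$.*

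The moment conditions are implicit in the original statement. The first makes the variances meaningful, and without the second both sides of (1) are infinite.

**Proof.** Consider the countably many sequences $(x_0,\dots,x_s)$ that begin and end at $v$ and contain $v$ exactly $m+1$ times. The probability that $\vec X$ equals such a sequence is $\prod_{n<s}p(x_n,x_{n+1})$. Group the sequences into finite classes, placing two together when they differ only in the order of their $w$-cycles.

The initial piece and each $w$-cycle are followed by $w$ in every order. Members of a class therefore have the same transition counts and are equally likely. Moreover, starting from any member, each member is produced by equally many permutations, namely the product of the factorials of the multiplicities of the $w$-cycles. Hence, given the class, $\vec X$ and $\vec X'$ are independent and uniform on it.

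If $u_1,\dots,u_N$ are the values of $h$ at the members of a class, then $\tilde\alpha$ equals their mean $\bar u$ on that class. This gives $E[\tilde\alpha]=E[\hat\alpha]$. For any constant $c$, averaging the identity

$$
\frac1N\sum_i(u_i-c)^2=(\bar u-c)^2+\frac1{2N^2}\sum_{i,j}(u_i-u_j)^2
$$

over the classes yields

$$
E[(\hat\alpha-c)^2]=E[(\tilde\alpha-c)^2]+\tfrac12E[(h(\vec X)-h(\vec X'))^2].
$$

The remaining assertions follow on taking $c=E[\hat\alpha]$ and $c=\alpha$. ∎

We turn to the explicit formula. Fix $g:S\to\mathbb R$, and call the sum of $g$ over a stretch of the path its *reward*. Let $Y(k)$ be the reward of the $k$th $v$-cycle, and take

$$
\alpha=E[Y(1)^2],\qquad \hat\alpha=\frac1m\sum_{k=1}^mY(k)^2.\tag{2}
$$

The following notation refers to the original path.

- $H$ indexes the $v$-cycles that contain $w$, and $q=|H|$.
- For $k\in H$, $\psi(k)$ is the preceding element of $H$, the smallest element being preceded by the largest.
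- For $k\in H$, $Y_{vw}(k)$ is the reward of the $k$th $v$-cycle before its first $w$, and $Y_{wv}(k)$ is its reward from its last $w$ onward. Their averages over $H$ are $\bar Y_{vw}$ and $\bar Y_{wv}$.
- $J$ indexes the $w$-cycles that do not contain $v$. For $i\in J$, $Y_{ww}(i)$ is the reward of $C(i)$.

**Theorem 2** *For the estimator in (2), $\tilde\alpha=\hat\alpha$ if $M<3$, and otherwise*

$$
\begin{aligned}
m\tilde\alpha={}&\sum_{k\notin H}Y(k)^2+\sum_{k\in H}\big[Y_{vw}(k)^2+Y_{wv}(k)^2\big]+\sum_{i\in J}Y_{ww}(i)^2\\
&+\frac2{q-1}\sum_{k\in H}Y_{vw}(k)\Big(\sum_{l\in H}Y_{wv}(l)-Y_{wv}(\psi(k))\Big)\\
&+2(\bar Y_{vw}+\bar Y_{wv})\sum_{i\in J}Y_{ww}(i)\\
&+\frac2{q+1}\sum_{\substack{i,j\in J\\ i\ne j}}Y_{ww}(i)Y_{ww}(j).
\end{aligned}\tag{3}
$$

*When $q=1$, the second line is to be read as $2\bar Y_{vw}\bar Y_{wv}$. Furthermore, $E[\tilde\alpha]=\alpha$ and $\operatorname{Var}[\tilde\alpha]\le\operatorname{Var}[\hat\alpha]<\infty$.*

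Formula (3) is equation (8) of Calvin and Nakayama (1997). There the second line has the form $0/0$ when $q=1$; the proof supplies its value.

**Proof.** For $M<3$ we have $\vec X'=\vec X$, so fix a path with $M\ge3$.

*The circle.* Identify time $t$ with time $0$, so that the path runs clockwise around a circle. The pieces $\vec X_2$ and $\vec X_1$ merge into one more $w$-cycle $C(0)$, which contains $v$. On the circle for $\vec X'$, all $(M-1)!$ circular orders of the labels $0,\dots,M-1$ are equally likely. Thus, reading clockwise from any fixed label, we meet the other labels in uniformly random order.

Cut the circle just before every $v$ and every $w$, and call the resulting arcs *segments*. The permutation only moves the segments, so the sum $D$ of their squared rewards is fixed. Let $F_i$ and $L_i$ be the rewards of the first and last segments of $C(i)$, and let $K=\{i:C(i)\text{ contains }v\}$. Note that $C(i)$ is a single segment exactly when $i\notin K$.

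*The cross terms.* Write the reward of each $v$-cycle of $\vec X'$ as a sum over its segments, square it, and add over the cycles. The square terms total $D$. A $v$-cycle contains $v$ only at its start, so in any cross term the earlier segment is followed by $w$ and the later one begins with $w$. The earlier is therefore the last segment of some $C(i)$, the later is the first segment of some $C(j)$, and the term is $2L_iF_j$.

For $i\ne j$, this term occurs exactly when no $w$-cycle strictly between $C(i)$ and $C(j)$, going clockwise, contains $v$. Equivalently, reading from $i$, the label $j$ comes first among $\{j\}\cup(K\setminus\{i,j\})$. This has probability $1/(1+|K\setminus\{i,j\}|)$.

For $i=j$, the term occurs exactly when $C(i)$ has more than one segment and no other $w$-cycle contains $v$. Since $0\in K$, this means $i=0$ and $K=\{0\}$. Consequently,

$$
\boxed{\;m\tilde\alpha=D+2\sum_{i\ne j}\frac{L_iF_j}{1+|K\setminus\{i,j\}|}+2L_0F_0\,\mathbf 1\{|K|=1\}.\;}\tag{4}
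$$

*Return to the original notation.* The labels outside $K$ form $J$, and for them $F_i=L_i=Y_{ww}(i)$. The last segments of the $C(i)$, $i\in K$, are precisely the segments that begin with $v$ and are followed by $w$. In the original path these are the opening segments of the $v$-cycles $k\in H$. This matches $K$ bijectively with $H$, so $|K|=q$. If $i$ is matched with $k$, the first segment of $C(i)$ closes the preceding $v$-cycle on the original circle that contains $w$. Hence

$$
L_i=Y_{vw}(k),\qquad F_i=Y_{wv}(\psi(k)).
$$

The remaining segments are the $v$-cycles that miss $w$, so $D$ is the first line of (3). The denominator in (4) is $q-1$, $q$, or $q+1$ according as both, one, or neither of $i,j$ lie in $K$. These pairs give the second, third, and fourth lines of (3). When $q=1$ there are no pairs of the first kind, and the last term of (4) is the stated replacement.

*Mean and variance.* Since the chain is finite and irreducible, from every state it enters $v$ within the next $|S|$ steps with probability at least some $\varepsilon>0$. Cycle lengths thus have geometrically bounded tails, and $t$ and $\hat\alpha$ have finite moments of all orders. The $v$-cycles are identically distributed, so $E[\hat\alpha]=\alpha$. Theorem 1 completes the proof. ∎

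## 3 PERMUTED ESTIMATOR FOR THE REGENERATIVE VARIANCE

Write $Y(g;k)$ and $\tilde\alpha(g)$ for the quantities in Theorem 2, to display the reward function. For $f:S\to\mathbb R$, the usual regenerative estimators of the steady-state mean and the time-average variance are

$$
\hat r=\frac1t\sum_{n<t}f(X_n),\qquad \hat\sigma^2=\frac1t\sum_{k=1}^mY(f-\hat r;k)^2.
$$

Neither $t$ nor $\hat r$ depends on the order of the $w$-cycles. We proved (3) for each fixed path and every $g$, so we may take $g=f-\hat r$. The permuted version of $\hat\sigma^2$ is therefore

$$
\tilde\sigma^2=\frac mt\,\tilde\alpha(f-\hat r).
$$

Since $0\le\hat\sigma^2\le4t\max_xf(x)^2$, Theorem 1 gives $E[\tilde\sigma^2]=E[\hat\sigma^2]$ and $\operatorname{Var}[\tilde\sigma^2]\le\operatorname{Var}[\hat\sigma^2]<\infty$.

## 4 NUMERICAL EXAMPLE

Let $u$ be a third state, take $g\equiv1$ and $m=2$, and consider the path

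$$
v\mid w\mid w\,u\mid w\,v\,u\mid w\,u\,u\,v.
$$

Here $C(0)=(w,u,u,v)$, $K=\{0,3\}$, $(F_0,\dots,F_3)=(3,1,2,1)$, $(L_0,\dots,L_3)=(1,1,2,2)$, and $D=20$. Equation (4) gives

$$
2\tilde\alpha=20+2\Big(\frac71+\frac{21}2+\frac43\Big)=\frac{173}3.
$$

Table 1 lists the six permutations directly. Its last column has mean $346/6=173/3$, in agreement with (4).

**Table 1: All Orders of the Three $w$-Cycles**

| Order | $v$-cycle rewards | Sum of squares |
|---|---|---|
| 1 2 3 | 5, 5 | 50 |
| 2 1 3 | 5, 5 | 50 |
| 1 3 2 | 3, 7 | 58 |
| 2 3 1 | 4, 6 | 52 |
| 3 1 2 | 2, 8 | 68 |
| 3 2 1 | 2, 8 | 68 |

## REFERENCES

Blackwell, D. 1947. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics* 18:105–110.

Bouzebda, S., and S. Trevezas. 2026. Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.

Calvin, J. M., P. W. Glynn, and M. K. Nakayama. 1999. On the small-sample optimality of multiple-regeneration estimators. In *Proceedings of the 1999 Winter Simulation Conference*, 655–661.

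Calvin, J. M., and M. K. Nakayama. 1997. A new variance-reduction technique for regenerative simulations of Markov chains. In *Proceedings of the 1997 Winter Simulation Conference*.

Calvin, J. M., and M. K. Nakayama. 1998. Using permutations in regenerative simulations to reduce variance. *ACM Transactions on Modeling and Computer Simulation* 8:153–193.

Calvin, J. M., and M. K. Nakayama. 2002. A comparison of output-analysis methods for simulations of processes with multiple regeneration sequences. In *Proceedings of the 2002 Winter Simulation Conference*.

Dawson, R., and I. J. Good. 1957. Exact Markov probabilities from oriented linear graphs. *Annals of Mathematical Statistics* 28:946–956.

Diaconis, P., and D. Freedman. 1980. De Finetti's theorem for Markov chains. *Annals of Probability* 8:115–130.

Whittle, P. 1955. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B* 17:235–242.
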